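\documentclass[english]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\grec}{\gamma_{\rm recycle}^{N}}
\newcommand{\gsim}{\gamma_{\rm simple}^{N}}

\begin{document}

\title{A one-step proof of the second moment formula\\ for recycled likelihood approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recycled estimator of Lee, Tiberi and Zanella approximates a product of $n$ expectations without bias from a single pool of $N$ particles. Their main theorem gives its exact relative second moment in latent variable models, averaged over the data, and shows that $N$ need only grow linearly with $n$. We prove this theorem in full generality by conditioning on the first step of the algorithm. The remaining steps enter through one function that is never computed, and a three-line calculation replaces the expansion over index configurations on which the original proof rests. The only tool is Tonelli's theorem.
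\end{abstract}

\section{Introduction}

Let $(E,\mathcal{E},\mu)$ be a probability space, and write $\mu(f)$ for the integral of a function $f$. Given non-negative, integrable potential functions $G_1,\ldots,G_n$, the quantity to be approximated is
\[
\gamma:=\prod_{p=1}^{n}\mu(G_p).
\]
When $\gamma$ is a likelihood, a non-negative unbiased approximation can take its place in a Metropolis--Hastings algorithm without changing the posterior being targeted \citep{Beaumont2003,AndrieuRoberts2009}. We work in the following setting.

\begin{example}\label{ex:lvm}
Let $g$ be a Markov transition density from $E$ to a space $\mathsf{Y}$ with a $\sigma$-finite reference measure ${\rm d}y$. The observations $Y_1,\ldots,Y_n$ are independent with common density
\[
\nu(y):=\int_E g(x,y)\,\mu({\rm d}x).
\]
The choice $G_p:=g(\cdot,Y_p)$ makes $\gamma=\prod_{p=1}^n\nu(Y_p)$ their likelihood. Since $0<\nu(Y_p)<\infty$ almost surely, we may define the normalized potentials $\bar G_p:=G_p/\nu(Y_p)$.
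\end{example}

Let $\zeta=(\zeta_1,\ldots,\zeta_N)$ be a vector of i.i.d.\ particles with law $\mu$, independent of the observations. If $N=Mn$, one can estimate each $\mu(G_p)$ by an average over its own block of $M$ particles, and we call the product of these averages $\gsim$. \citet{LTZ2017} introduced an alternative, $\grec$, which gives up only one particle per factor. Their main result, Theorem~3 of that paper, is an exact formula for its expected relative second moment in Example~\ref{ex:lvm}. It implies that $\grec$ achieves with order $n$ particles what $\gsim$ achieves with order $n^2$.

Their proof first expresses the second moment, for arbitrary fixed potentials, as an average of products of mixed moments, and then integrates the observations out of each product. We show that this expression is unnecessary. The first step of the algorithm contributes a factor $1+C/N$, for a constant $C$ determined by the model, and leaves the same problem with one observation and one particle fewer.

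Section~\ref{sec:approx} recalls the estimator. Section~\ref{sec:lvm} states the theorem and explains the idea of the proof, and Section~\ref{sec:disc} compares it with earlier arguments. The proof itself, which uses no result from the cited papers, is in the appendix.

\section{The recycled approximation}\label{sec:approx}

For $N\geq n$, the estimator $\grec$ is the output of Algorithm~\ref{alg} on the particles $\zeta$ and the potentials $G_1,\ldots,G_n$. \citet{LTZ2017} obtained it by adapting the permanent estimator of \citet{Kuznetsov1996} to the rectangular matrix with entries $G_p(\zeta_j)$.

\begin{algorithm}[H]
\caption{Recycling particles $z_1,\ldots,z_N$ over potentials $G_1,\ldots,G_n$}\label{alg}
\begin{enumerate}
\item Start with the pool $I=\{1,\ldots,N\}$.
\item For $p=1,\ldots,n$:
\begin{enumerate}
\item Record the average $W_p=|I|^{-1}\sum_{j\in I}G_p(z_j)$.
\item Draw $K_p$ from $I$, choosing $i$ with probability proportional to $G_p(z_i)$, or uniformly if $W_p=0$. Delete $K_p$ from $I$.
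\end{enumerate}
\item Output $W_1\cdots W_n$, the empty product being $1$.
\end{enumerate}
\end{algorithm}

Two properties can be read off from the definition. First, running the algorithm with $\bar G_p$ in place of $G_p$ leaves the selection probabilities unchanged and produces $\grec/\gamma$. Second, the algorithm is recursive. Writing $z_{-i}$ for $z$ with its $i$th entry deleted, steps $p=2,\ldots,n$ are a run of the same algorithm on the particles $z_{-K_1}$ with the remaining $n-1$ potentials.

\section{Latent variable models}\label{sec:lvm}

We write $\mathbb{E}$ for expectation over the particles and selections with the observations held fixed, $\mathsf{E}$ for expectation over the observations, and $\mathbf{E}$ for expectation over everything.

\begin{thm}[{\citealp[Theorem~3]{LTZ2017}}]\label{thm}
In Example~\ref{ex:lvm}, let $C:=\mathsf{E}[\mu(\bar G_1^2)]-1\in[0,\infty]$. For all $N\geq n\geq1$,
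\begin{equation}\label{eq:main}
\mathsf{E}\left[\mathbb{E}\left[\left(\grec/\gamma\right)^2\right]\right]=\prod_{p=1}^{n}\left(1+\frac{C}{N-p+1}\right).
\end{equation}
\end{thm}

The obstacle to an induction on $n$ is that the deleted particle is chosen according to its value, so the survivors need not be an i.i.d.\ sample from $\mu$, even after averaging over the data. For instance, if $N=2$, $\mu$ is ${\rm Bernoulli}(1/3)$ and $g(x,y)=\mathbb{I}(x=y)$, the survivor equals $1$ with probability $11/27$.

In the second moment, however, the law of the survivors is weighted by the square of the first normalized factor $W:=N^{-1}\sum_{j}\bar G_1(\zeta_j)$, and this weight exactly undoes the selection. We will show that for every measurable $h:E^{N-1}\to[0,\infty]$,
\begin{equation}\label{eq:step}
\mathbf{E}\left[W^2\,h(\zeta_{-K_1})\right]=\left(1+\frac{C}{N}\right)\mu^{\otimes(N-1)}(h).
\end{equation}
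The theorem follows by taking $h$ to be the mean square of the rest of the run.

\begin{rem}
The estimator is unbiased (see Remark~\ref{rem:unbiased}), so subtracting $1$ from (\ref{eq:main}) gives its expected relative variance. For $0<C<\infty$ this lies between $Cn/N$ and $\exp\{Cn/(N-n+1)\}-1$. For $\gsim$, independence of the factors gives instead $(1+C/M)^n-1\geq Cn^2/N$. These are the linear and quadratic rates mentioned in the introduction.
\end{rem}

\section{Discussion}\label{sec:disc}

The only earlier proof of Theorem~\ref{thm} that we know is that of \citet{LTZ2017}; our numbering and comparison refer to the arXiv version. It has four stages. A sum over all selection histories represents the second moment through auxiliary random indices $S_1,\ldots,S_n$ (Lemma~5). Grouping coincident indices yields a product $\psi_N(S)$ of mixed moments of the potentials (Lemma~2). A further lemma integrates one observation out of a mixed moment (Lemma~7). Finally, a two-case recursion over truncated products $\psi_{N,q}$ evaluates each configuration, and the result is averaged over $S$ (Appendix~D).

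The present proof needs no selection histories, auxiliary indices or mixed moments, and its one calculation involves a single potential. It shares two elementary ingredients with the original. One is the pair of normalizations (\ref{eq:norm}) below. The other is the cancellation of an average weight against the denominator of a selection probability, which is also standard in particle Markov chain Monte Carlo \citep{ADH2010}. The saving comes from (\ref{eq:step}): because it holds for every $h$, nothing about the later steps has to be tracked. The formula involving $\psi_N$ remains useful for fixed potentials, where \citet{LTZ2017} derive several other results from it.

The idea of taking moments one row at a time is due to \citet{Rasmussen1994}, whose permanent estimator is, up to normalization, Algorithm~\ref{alg} for $0$--$1$ matrices. \citet{ZHB2007} use a similar induction for a variant that counts all matchings. In those calculations the matrix has i.i.d.\ entries, so the remaining submatrix is independent of the first step. Here the rows depend on one another through the particles, and (\ref{eq:step}) takes the place of that independence.

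\appendix

\section{Proof of Theorem~\ref{thm}}

\begin{proof}
Every integrand below is non-negative, so Tonelli's theorem justifies each change in the order of integration, also when $C=\infty$ (with $0\cdot\infty=0$). We have
\begin{equation}\label{eq:norm}
\mu(\bar G_1)=1\ \text{ almost surely},\qquad \mathsf{E}[\bar G_1(x)]=1\ \text{ for $\mu$-almost every }x.
\end{equation}
The first identity is the definition of $\nu$. For the second, $\mathsf{E}[\bar G_1(x)]=\int_{\{0<\nu<\infty\}}g(x,y)\,{\rm d}y$ is at most $1$, and its $\mu$-integral equals $1$ by the first.

We now prove (\ref{eq:step}). The selection rule gives $W\cdot\Pr(K_1=i\mid\zeta,Y_1)=\bar G_1(\zeta_i)/N$, including when $W=0$. Integrating out $K_1$, then $\zeta_i$, then $Y_1$, we obtain
\begin{align*}
\mathbf{E}\left[W^2h(\zeta_{-K_1})\right]
&=\frac1{N^2}\sum_{i=1}^N\mathbf{E}\Big[h(\zeta_{-i})\,\bar G_1(\zeta_i)\sum_{j=1}^N\bar G_1(\zeta_j)\Big]\\
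&=\frac1{N^2}\sum_{i=1}^N\mathbf{E}\Big[h(\zeta_{-i})\Big\{\mu(\bar G_1^2)+\sum_{j\neq i}\bar G_1(\zeta_j)\Big\}\Big]\\
&=\frac1{N^2}\sum_{i=1}^N\mathbf{E}\big[h(\zeta_{-i})\big]\big\{(1+C)+(N-1)\big\}
=\Big(1+\frac CN\Big)\mu^{\otimes(N-1)}(h).
\end{align*}
The second and third lines use the two identities in (\ref{eq:norm}), in that order, and the fact that $h(\zeta_{-i})$ involves neither $\zeta_i$ nor $Y_1$.

Let $V(n,N)$ be the left side of (\ref{eq:main}), with $V(0,\cdot)=1$. For $z\in E^{N-1}$, let $h(z)$ be the mean square output of Algorithm~\ref{alg} on the fixed particles $z$ and the potentials $\bar G_2,\ldots,\bar G_n$, the mean being over $Y_2,\ldots,Y_n$ and the selections. By definition, $\mu^{\otimes(N-1)}(h)=V(n-1,N-1)$. Since the algorithm is recursive and $(Y_2,\ldots,Y_n)$ is independent of $(\zeta,Y_1,K_1)$, conditioning on the latter and applying (\ref{eq:step}) gives
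\[
V(n,N)=\mathbf{E}\left[W^2h(\zeta_{-K_1})\right]=\Big(1+\frac CN\Big)V(n-1,N-1).
\]
Induction on $n$ yields (\ref{eq:main}).
\end{proof}

\begin{rem}\label{rem:unbiased}
Unbiasedness \citep[Theorem~2]{LTZ2017} was not used above, and follows from the same first step. Fix the observations, and let $h(z)$ now be the mean output on the particles $z$ and the potentials $\bar G_2,\ldots,\bar G_n$. Then
\[
\mathbb{E}\left[\grec/\gamma\right]=\mathbb{E}\left[Wh(\zeta_{-K_1})\right]=\frac1N\sum_{i=1}^N\mathbb{E}\left[\bar G_1(\zeta_i)h(\zeta_{-i})\right]=\mu^{\otimes(N-1)}(h),
\]
which equals $1$ by induction on $n$.
\end{rem}

\end{document}
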